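# Nearly optimal measure modification of multivariate orthogonal polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gumerov, Rigg and Slevinsky compute the connection coefficients between two families of univariate orthogonal polynomials with $O(1)$ operations per coefficient, and ask whether several variables allow the same. For total degree $n$ in $d$ variables, the Gram matrix has order $N=\Theta(n^d)$ and displacement rank $O(n^{d-1})$, so displacement algorithms lose a power of $n$. We reduce this loss, and often remove it, when the original family is a product family or a classical family on the simplex or disk. For an arbitrary bivariate measure, the cost of the Cholesky factor falls from $O(N^{5/2})$ to $\tilde O(N^2)$, using only the FFT and schoolbook matrix products. Fast matrix multiplication gives $\tilde O(N^2)$ for $d\le4$ and $O(N^{2+\epsilon})$ for $d=5$. For a bivariate modification of degree $b$, whose factor has $\Theta(bn^3)$ entries in its band, the cost $O(b^2n^4)$ falls to $\tilde O(n^4)$. With fast matrix multiplication it falls to $O(bn^{3+\epsilon})$ whenever $b\ge n^{\sqrt3-1}$. If the original family is arbitrary, this last bound holds for all $b$ if and only if the exponent of matrix multiplication is $2$. All bounds count exact arithmetic operations.

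## 1. Introduction

Fix $d\ge2$, and consider two positive measures $\lambda$ and $\mu$ on $\mathbb R^d$ under which every nonzero polynomial has a finite, nonzero $L^2$ norm. Let $\Pi_k$ be the space of polynomials of total degree at most $k$. Suppose that we know an orthonormal family for $\lambda$:
$$\mathbf P(x)=(\mathbf P_0(x)\quad \mathbf P_1(x)\quad \mathbf P_2(x)\quad\cdots),$$
where the row $\mathbf P_k$ lists the polynomials of degree $k$. Multiplication by a coordinate is described by a symmetric block tridiagonal matrix: $x_i\mathbf P=\mathbf PX_i$. The measure modification problem asks for the upper-triangular matrix $R$, with positive diagonal, such that:
$$\mathbf P(x)=\mathbf Q(x)R,$$
and $\mathbf Q$ is orthonormal for $\mu$. We write $R_{kj}$ for the block connecting degrees $k$ and $j$.

**Definition 1.1.** The matrix $W=\int\mathbf P^\top\mathbf P\,{\rm d}\mu$ is called the Gram matrix, and the entries of $\int\mathbf P\,{\rm d}\mu$ are the modified moments.

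The following facts carry over from one variable [10, 11].

**Proposition 1.2.**

1. $R=\int\mathbf Q^\top\mathbf P\,{\rm d}\mu$, and $W=R^\top R$.
2. $X_iW=WX_i$ for $1\le i\le d$.
3. If ${\rm d}\mu=w\,{\rm d}\lambda$ with $w\in\Pi_b$, then $w\mathbf Q=\mathbf PR^\top$, and $R_{kj}=0$ for $j>k+b$.

*Proof.* Substituting $\mathbf P=\mathbf QR$ gives the first property. Both sides of the second equal $\int x_i\mathbf P^\top\mathbf P\,{\rm d}\mu$. For the third, $R^\top=\int\mathbf P^\top(w\mathbf Q)\,{\rm d}\lambda$ holds the expansion coefficients of $w\mathbf Q$, and $w\mathbf Q_k$ has degree at most $k+b$. ∎

Throughout, we set:
$$m=\binom{n+d-1}{d-1}=\Theta(n^{d-1}),\qquad N=\dim\Pi_n=\Theta(nm).$$
Given the modified moments through degree $2n$, we want the $N\times N$ principal section of $R$. Either ${\rm d}\mu=w\,{\rm d}\lambda$ with $w\in\Pi_b$ and $1\le b<n$, or $\mu$ is arbitrary and we put $b=n$. In both cases there are $\Theta(bnm^2)$ entries to compute.

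For $d=1$, the main result of Gumerov, Rigg and Slevinsky [10, §2] is that $O(bn)$ operations suffice, which is the size of the output. Their algorithm uses the fact that a finite section of Property 2 holds up to a matrix of rank $2$. In [10, §5] they ask how to combine the $d$ equations of Property 2, and whether the bivariate cost $O(b^2n^4)$ can be lowered to the output size $O(bn^3)$.

In $d$ variables the remainder has rank $O(m)$. Block algorithms of Schur and Levinson type [13, 21] then cost $O(mN^2)$ in the dense case. A banded version is recalled in Proposition 4.1. These are the best bounds we know for the explicit factor. Mourrain's orthogonalization algorithm [15] has an $O(N^3)$ bound in this setting. Superfast structured solvers [2, 3, 14] are cheaper, but they return a solution or a compressed inverse rather than the entries of $R$.

Our main result, Theorem 2.8, uses shifts in all $d$ variables at once. Table 1 summarizes the bivariate bounds, up to logarithmic factors and, in the last column, a factor $n^\epsilon$. Theorem 4.2 gives a lower bound when $\mathbf P$ is unrestricted.

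*Table 1. Operation counts for $d=2$ and a classical family $\mathbf P$.*

| | Schoolbook products, any $\mu$ | Schoolbook products, degree $b$ | Fast products, $b=n^\tau$ |
|---|---|---|---|
| Direct Cholesky | $n^6$ | $b^2n^4$ | $b^{5/4}n^{13/4}$ |
| Block recurrence | $n^5$ | $bn^4$ | $bn^{3+1/(4+4\tau)}$ |
| Theorems 2.8 and 3.3 | $n^4$ | $n^4$ | $bn^{3+(1-\tau)^2/(4+4\tau)}$, and $bn^3$ if $\tau\ge\sqrt3-1$ |
| Size of the output | $n^4$ | $bn^3$ | $bn^3$ |

## 2. Fast Cholesky factorization of the multivariate Gram matrix

We count exact arithmetic operations and square roots. The notation $\tilde O$ hides powers of $\log n$, and constants may depend on $d$ and $\epsilon$. Let $\operatorname{MM}(p,q,r)$ be the cost of multiplying a $p\times q$ matrix by a $q\times r$ matrix, including reading and writing the entries.

Let $\omega\in(2,3]$ be any exponent with $\operatorname{MM}(m,m,m)=O(m^\omega)$, and let $\omega_*$ be the infimum of such exponents. Cholesky factorization and triangular inversion also cost $O(m^\omega)$. By the FFT, a product of $m\times m$ matrices of univariate polynomials of degree $h$ costs $\tilde O(hm^\omega)$.

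**Definition 2.1.** Let $f[\beta]$ be the coefficient of $x^\beta$ in $f$, with $f[\beta]=0$ for $\beta\notin\mathbb N_0^d$. If $f$ has degree $k$, its *top $h$ layers* are the coefficients with $k-h<|\beta|\le k$. Writing $\beta=(\beta_1,\beta')$ and $x=(x_1,x')$, a *line* is a set of indices with a common $\beta'$.

**Definition 2.2.** Let $\mathcal L$ be the linear functional on polynomials with $\mathcal L(x^\gamma)=\int x^\gamma{\rm d}\mu$ for $|\gamma|\le2n$ and $\mathcal L(x^\gamma)=0$ otherwise. For $\ell\le n$, let $\pi_\ell f$ be the unique element of $\Pi_\ell$ such that $\mathcal L((f-\pi_\ell f)p)=0$ for all $p\in\Pi_\ell$. Put:
$$E_\ell(\delta,\gamma)=(\pi_\ell x^\gamma)[\delta].$$

The projection exists because the form $\mathcal L(fg)$ is positive-definite on $\Pi_n$. It is self-adjoint for this form, to which orthogonality refers in this section.

Let $\mathbf M_k$ be the row of monomials of degree $k$. With $\pi_{-1}=0$, the monic orthogonal polynomials and their positive-definite Gram matrices are:
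$$\mathbf S_k=(1-\pi_{k-1})\mathbf M_k,\qquad H_k=\mathcal L(\mathbf S_k^\top\mathbf S_k)=\mathcal L(\mathbf M_k^\top\mathbf S_k),\qquad k\le n.$$

### 2.1. Recovering lower layers from upper layers

**Lemma 2.3.** Let $q$ be an entry of $\mathbf Q_k$, where $k\le n$. If $\delta,\eta\in\mathbb N_0^d$ satisfy $|\delta|\le\ell$ and $|\eta|<k-\ell$, then:
$$q[\delta-\eta]=-\sum_{\ell<|\gamma|\le k+|\eta|}E_\ell(\delta,\gamma)\,q[\gamma-\eta].\tag{2.1}$$

*Proof.* Since $x^\eta\Pi_\ell\subset\Pi_{k-1}$, we have $\pi_\ell(x^\eta q)=0$. Take the coefficient of $x^\delta$, and use $\pi_\ell x^\gamma=x^\gamma$ for $|\gamma|\le\ell$. ∎

The weights in (2.1) depend on neither $\eta$ nor $q$. One row of $E_\ell$ therefore gives a whole cube of coefficients of many polynomials, by convolution. The larger the gap $k-\ell$, the fewer rows are needed. A related idea, the use of fewer relations with longer shifts, underlies van der Hoeven and Larrieu's reduction modulo sufficiently regular bivariate Gröbner bases [12]. Here no regularity assumption is needed.

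The rows of $E_\ell$ come from a displacement equation in $x_1$, which is the Christoffel–Darboux formula [8] in operator form.

**Lemma 2.4.** Let $\ell<n$, define $Z$ by $x_1\mathbf M_\ell=\mathbf M_{\ell+1}Z$, and put:
$$\mathbf G=(\mathbf S_\ell\quad\mathbf S_{\ell+1}),\qquad J=\begin{pmatrix}0&-H_\ell^{-1}Z^\top\\ ZH_\ell^{-1}&0\end{pmatrix}.$$
If $|\delta|>\ell-h$, then:
$$E_\ell(\delta,\gamma)=\sum_{a=0}^{h-1}\mathbf G[\delta+(a+1)e_1]\;J\;\mathcal L(x^{\gamma+ae_1}\mathbf G^\top).\tag{2.2}$$

*Proof.* We have $\pi_\ell f=\sum_{j\le\ell}\mathbf S_jH_j^{-1}\mathcal L(\mathbf S_j^\top f)$. Moreover, $(1-\pi_\ell)x_1\mathbf S_j$ vanishes for $j<\ell$ and equals $\mathbf S_{\ell+1}Z$ for $j=\ell$. With the self-adjointness of $\pi_\ell$, this gives:
$$x_1\pi_\ell f-\pi_\ell x_1f=(1-\pi_\ell)x_1\pi_\ell f-\pi_\ell x_1(1-\pi_\ell)f=\mathbf GJ\,\mathcal L(\mathbf G^\top f).$$
For $f=x^\gamma$, the coefficient of $x^{\delta+e_1}$ on the left is $E_\ell(\delta,\gamma)-E_\ell(\delta+e_1,\gamma+e_1)$. Sum $h$ consecutive shifts of this identity. The last term, $E_\ell(\delta+he_1,\gamma+he_1)$, vanishes because $|\delta|+h>\ell$. ∎

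Only a band of coefficients and mixed moments around degree $\ell$ enters (2.2). We compute such bands by the divide-and-conquer scheme of superfast Toeplitz solvers [2, 5], adapted to blocks of growing size.

**Lemma 2.5.** Let the monomial moments be given, and let $1\le h=O(n)$. For any $r$ prescribed degrees $\ell\in\{0,\dots,n\}$, all of the quantities:
$$\mathbf S_\ell[\beta]\quad(|\beta|\ge\ell-h),\qquad \mathcal L(x^\gamma\mathbf S_\ell)\quad(\ell\le|\gamma|\le\ell+h),$$
can be computed in $\tilde O(m^\omega(n+rh))$ operations.

*Proof.* For each of the $m$ indices $\beta'$ with $|\beta'|\le n$, define:
$$u_{k,\beta'}=(1-\pi_{k-1})\,x_1^{\max\{k-|\beta'|,0\}}(x')^{\beta'}.$$
Those with $|\beta'|\le k$ make up $\mathbf S_k$. Let $\mathbf U_k$ be the row of all $u_{k,\beta'}$ followed by $\mathbf S_{k-1}$, where $\mathbf S_{-1}$ is empty. It has at most $2m$ entries. Let $F_k(h)$ be the table of $\mathcal L(x^\gamma\mathbf U_k)$ for $k-1\le|\gamma|\le k+h$.

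*One step.* For $k<n$ we have $u_{k+1,\beta'}=(1-\pi_k)f$, where $f=x_1u_{k,\beta'}$ if $|\beta'|\le k$, and $f=u_{k,\beta'}$ otherwise. In both cases $f\perp\Pi_{k-2}$. Hence $\pi_kf=\mathbf S_{k-1}v+\mathbf S_kv'$, where:
$$\mathcal L\big(\mathbf M_j^\top(f-\mathbf S_{k-1}v-\mathbf S_kv')\big)=0,\qquad j=k-1,k.$$
This system is block triangular, with diagonal blocks $H_{k-1}$ and $H_k$. Therefore $\mathbf U_{k+1}=\mathbf U_kT_k(x_1)$, where $T_k$ has degree at most $1$ and is found from $F_k(1)$ in $O(m^\omega)$ operations.

*Several steps.* Once its factors are known, the product $T_k\cdots T_{k+s-1}=\sum_{a=0}^sT^{(a)}x_1^a$ costs $\tilde O(sm^\omega)$ by binary splitting. It gives:
$$\mathcal L(x^\gamma\mathbf U_{k+s})=\sum_a\mathcal L(x^{\gamma+ae_1}\mathbf U_k)T^{(a)},\qquad \mathbf U_{k+s}[\beta]=\sum_a\mathbf U_k[\beta-ae_1]T^{(a)}.\tag{2.3}$$
The first identity determines $F_{k+s}(h)$ from $F_k(h+2s)$. These tables occupy $O(h+s)$ consecutive positions on each of $O(m)$ lines. The update is thus one product of polynomial matrices, of cost $\tilde O((h+s)m^\omega)$.

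The second identity determines the coefficients of $\mathbf U_{k+s}$ with $|\beta|\ge k+s-h$ from those of $\mathbf U_k$ with $|\beta|\ge k-h$. A nonzero coefficient of $\mathbf U_k$ has $|\beta'|\le n$ and $\beta_1\le\max\{k-|\beta'|,0\}$. At most $h+1$ consecutive positions on each of $m$ lines are involved, so this update has the same cost.

*Finding all $T_k$.* Given $F_k(2s)$, split $s=s_1+s_2$ evenly. Find $T_k,\dots,T_{k+s_1-1}$ recursively from $F_k(2s_1)$, form $F_{k+s_1}(2s_2)$ by (2.3), and recurse on the remaining steps. The initial table $F_0(2n)$ consists of monomial moments. The total cost is $\tilde O(nm^\omega)$.

*The prescribed degrees.* For the coefficients, pass from each prescribed degree to the next by (2.3). For the mixed moments, bisect $[0,n]$ again, carrying $F_k(h+2s)$ on an interval $[k,k+s]$ and entering only intervals that contain a prescribed degree. Each of the $O(\log n)$ generations has at most $r$ such intervals, of total length at most $n$. Both passes cost $\tilde O(m^\omega(n+rh))$. ∎

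From now on, $c=2d+1$.

**Proposition 2.6.** Let $t\ge1$ and $ct<h\le\min\{n+1,2ct^2\}$ be integers, and put $g=\lceil(n/t)^{d-1}\rceil$. Given the top $ct$ layers of all entries of $\mathbf Q_0,\dots,\mathbf Q_n$, their top $h$ layers can be computed at the cost:
$$\tilde O\Big(nm^\omega\,\frac ht+nt^{d-1}\operatorname{MM}\big(tm,\;g,\;\lceil gh/t\rceil\big)\Big).\tag{2.4}$$

*Proof.* There is nothing to do for degrees $k<ct$. Group the other degrees by the value of $\ell=t(\lfloor k/t\rfloor-d)$. Then $0<\ell<n$ and:
$$dt\le k-\ell<(d+1)t.$$
There are at most $n/t$ groups, each with at most $tm$ polynomials. Fix a group, and let:
$$\Delta=\{\delta\in t\mathbb N_0^d:\ell-h<|\delta|\le\ell\},\qquad\Gamma=\{\xi\in t\mathbb N_0^d:\ell-dt<|\xi|<\ell+ct\}.$$
Then $|\Gamma|=O(g)$ and $|\Delta|=O(gh/t)$. Since $h\le2ct^2$ and $d\ge2$, also $|\Delta|=O(m)$.

Consider a missing coefficient $q[\beta]$, so that $k-h<|\beta|\le k-ct$. Round each coordinate of $\beta$ up to a multiple of $t$ to obtain $\delta=\beta+\eta$, with $\eta\in\{0,\dots,t-1\}^d$. Then:
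$$|\eta|<dt\le k-\ell,\qquad \ell-h<|\delta|<k-(d+1)t<\ell.$$
Thus $\delta\in\Delta$ and Lemma 2.3 applies. Every index $\gamma$ in (2.1) satisfies $|\gamma|<\ell+ct$ and $|\gamma-\eta|>\ell-dt>k-ct$. The right-hand side of (2.1) therefore involves only known coefficients of $q$.

Let $\hat E(\delta,\gamma)$ equal $E_\ell(\delta,\gamma)$ for $\ell<|\gamma|<\ell+ct$, and $0$ otherwise. For $\delta\in\Delta$, formula (2.2) is a correlation of length $O(h)$ along each of $O(m)$ lines. As $|\Delta|=O(m)$, all these values come from one product of polynomial matrices, of cost $\tilde O(hm^\omega)$. Its inputs are supplied for all groups at once by Lemma 2.5, applied with $2h$ in place of $h$ to the $O(n/t)$ degrees $\ell$ and $\ell+1$. This accounts for the first term of (2.4).

Let $\hat q$ be the truncation of $q$ to its top $ct$ layers. Define Laurent polynomials in $d$ variables by sums over integer vectors:
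$$A_{q,\xi}(z)=\sum_{\nu\in(-t,t)^d}\hat q[\xi-\nu]z^\nu,\qquad B_{\xi,\delta}(z)=\sum_{\zeta\in[0,t)^d}\hat E(\delta,\xi+\zeta)z^\zeta.$$
The cubes $\xi+[0,t)^d$, $\xi\in\Gamma$, are disjoint and cover all $\gamma$ with $\ell<|\gamma|<\ell+ct$. The coefficient of $z^\eta$ in $(AB)_{q,\delta}$ is therefore:
$$\sum_{\xi,\zeta}\hat q[\xi+\zeta-\eta]\,\hat E(\delta,\xi+\zeta)=-q[\beta].$$
Compute $AB$ by evaluation and interpolation on a grid of $O(t^d)$ roots of unity. This costs $\tilde O(t^d\operatorname{MM}(tm,g,\lceil gh/t\rceil))$ per group, which gives the second term. ∎

### 2.2. The factorization

Write $\mathbf P=\mathbf MC$, where $\mathbf M=(\mathbf M_0\ \mathbf M_1\ \cdots)$. The matrix $C$ is block upper-triangular. Let $C_{[i,j]}$ be its principal submatrix on the degrees $i,\dots,j$.

**Definition 2.7.** The family $\mathbf P$ is *fast* if, in some affine coordinates and after $\tilde O(nm^2)$ operations of preparation, each of $C_{[i,j]}^{\pm1}$ and $C_{[i,j]}^{\pm\top}$ with $0\le i\le j\le2n$ can be applied to a vector in $\tilde O((j-i+1)m)$ operations.

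This condition does not involve $\mu$. It is verified for the standard families in §2.3.

**Algorithm 1** (Cholesky factor from modified moments).

1. Obtain the monomial moments from $\mathcal L(\mathbf M)=\mathcal L(\mathbf P)C^{-1}$.
2. For all $k\le n$, find $H_k$ and the top $c$ layers of $\mathbf S_k$ by Lemma 2.5. Factor $C_{kk}^\top H_kC_{kk}=R_{kk}^\top R_{kk}$, and form the top $c$ layers of $\mathbf Q_k=\mathbf S_kC_{kk}R_{kk}^{-1}$.
3. For $t=1,2,4,\dots$, while $ct\le b$, extend from $ct$ to $\min\{2ct,b+1\}$ layers by Proposition 2.6.
4. For each entry $q$ of each $\mathbf Q_k$, form the corresponding row of $R$. If $b<n$, apply $C_{[k,k+b]}^{-1}$ to the coefficients of $wq$ of degrees $k,\dots,k+b$. If $b=n$, compute $\mathcal L(q\mathbf M)C$ through degree $n$.

**Theorem 2.8.** Let $\mathbf P$ be fast. For every measure $\mu$ as in §1, Algorithm 1 computes the $N\times N$ principal section of $R$ at the cost:
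$$\tilde O\Big(nm^\omega+bnm^2\,(n/b)^{(d-1)(\omega-2)}\Big).\tag{2.5}$$
In particular, for $d=2$ the cost is $\tilde O(bn^3(n/b)^{\omega-2})$. With schoolbook matrix products, this is $\tilde O(n^4)=\tilde O(N^2)$ for every $b\le n$.

*Proof.* Step 1 costs $\tilde O(nm)$. Step 2 is correct because:
$$\mathbf S_kC_{kk}=(1-\pi_{k-1})\mathbf P_k=\mathbf Q_kR_{kk}.$$
Each $C_{kk}$ is obtained in $\tilde O(m^2)$ operations by applying it to the unit vectors, so Step 2 costs $\tilde O(nm^\omega)$.

Put $\theta=(d-1)(\omega-2)$. In Step 3 we have $h/t=O(1)$. Splitting into square blocks gives $\operatorname{MM}(tm,g,g)=O(tmg^{\omega-1})$. Since $t^{d-1}g=O(m)$, the second term of (2.4) is:
$$O(nt^dmg^{\omega-1})=O\big(tnm^2(n/t)^\theta\big).$$
This is monotone in $t$, and its values at $t=1$ and $t=b$ are the two terms of (2.5). There are $O(\log n)$ iterations, after which the top $b+1$ layers are known.

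Suppose that $b<n$. The modified moments are the coefficients of $w$ in the basis $\mathbf P$, so one application of $C_{[0,b]}$ gives its monomial coefficients. The coefficients of $wq$ of degree at least $k$ depend only on the top $b+1$ layers of $q$. In the coordinates $(k-|\beta|,\beta')$, these layers lie in a box with $O(bm)$ points, so the FFT forms the product in $\tilde O(bm)$ operations. By Proposition 1.2, $wq$ is a combination of $\mathbf P_k,\dots,\mathbf P_{k+b}$ whose coefficients are the required row. Applying $C_{[k,k+b]}^{-1}$ recovers them at the same cost.

If $b=n$, then $q$ is known completely. The numbers $\mathcal L(x^\gamma q)$, $|\gamma|\le n$, form a $d$-dimensional correlation, and the required row is $\mathcal L(q\mathbf P)=\mathcal L(q\mathbf M)C$. This costs $\tilde O(nm)$. In both cases, Step 4 costs $\tilde O(bm)$ for each of the $N$ rows. ∎

**Remark 2.9.** The algorithm is deterministic and needs no pivoting or genericity assumption. For $b=n$ it also gives $R^{-1}$ at the same cost, since the columns of $R^{-1}$ are obtained by applying $C^{-1}$ to the coefficient vectors of the polynomials $q$.

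### 2.3. Classical families

The univariate ingredient below is the standard fast conversion between orthogonal and monomial bases [4], restricted to a range of degrees.

**Proposition 2.10.** The following families are fast, given the recurrence coefficients and normalizations of their univariate factors:

1. products of $d$ arbitrary univariate orthonormal families;
2. the Proriol polynomials for a Jacobi weight on the $d$-simplex; and,
3. the Zernike-type polynomials for a rotationally invariant weight on the disk.

*Proof.* First consider a univariate family $p_0,\dots,p_{2n}$, whose monomial coefficients are tabulated in $O(n^2)$ operations. Binary splitting of the $2\times2$ matrix form of the recurrence gives, in $\tilde O(h)$ operations, polynomials $A$ and $B$ of degree less than $h$ with:
$$\sum_{a<h}v_ap_{i+a}=Ap_i+Bp_{i-1}.$$
The coefficients of $x^i,\dots,x^{i+h-1}$ involve only the leading $h$ coefficients of $p_i$ and $p_{i-1}$. Any contiguous principal block of order $h$ of the conversion matrix can thus be applied in $\tilde O(h)$ operations. So can its inverse, by recursively halving the triangular system. These algorithms are linear in $v$, so the transposition principle [6] covers the transposes.

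In each case we factor $C$ into block upper-triangular matrices. Taking the principal submatrix on the degrees $i,\dots,j$ commutes with products and inverses of such matrices.

For a product family there is one factor for each coordinate. Its principal submatrix is a direct sum of $O(m)$ univariate blocks of order at most $j-i+1$.

On the simplex $0\le x_d\le\dots\le x_1\le1$, the Proriol polynomials [8] have the form:
$$p_a^{(|\nu|)}(x_1)\,x_1^{|\nu|}\tilde p_\nu(x'/x_1),$$
where $(\tilde p_\nu)$ is a Proriol family in $d-1$ variables. One univariate conversion for each $\nu$ passes to the homogeneous basis $x_1^k\tilde p_\nu(x'/x_1)$, $|\nu|\le k$. In each degree $k$, what remains is the full conversion of $(\tilde p_\nu)_{|\nu|\le k}$. This costs $\tilde O(m)$ by induction on $d$.

On the disk, put $z=x_1+{\rm i}x_2$. The polynomials are $p_a^{(\nu)}(z\bar z)$ times $\operatorname{Re}z^\nu$ or $\operatorname{Im}z^\nu$. Univariate conversions pass to monomials in $z$ and $\bar z$. In each degree, what remains is a linear substitution in a binary form. This reduces to scalings and two Taylor shifts, each of which is a convolution.

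At most $O(n)$ univariate families occur, so the preparation costs $O(n^3)=O(nm^2)$. ∎

## 3. Further acceleration by fast matrix multiplication

The case $a_1=a_2=a_3$ of the next theorem is the recent bound $\omega_*\le9/4$ [16]. The extension of that method to rectangular shapes is due to Uznański [20]. We claim no credit for either.

**Theorem 3.1** (after [16, 20]). For fixed $a_1,a_2,a_3,\epsilon>0$:
$$\operatorname{MM}(\lceil n^{a_1}\rceil,\lceil n^{a_2}\rceil,\lceil n^{a_3}\rceil)=O(n^{\rho+\epsilon}),\qquad\rho=\frac{(a_1a_2+a_2a_3+a_3a_1)^2}{4a_1a_2a_3}.$$

Appendix A derives this precise form. We use two special cases:
$$\rho=a_1+a_2+\frac{a_2^2}{4a_1}\quad\text{if }a_2=a_3,\qquad\qquad\rho=a_1+a_3\quad\text{if }\frac1{a_2}=\frac1{a_1}+\frac1{a_3}.\tag{3.1}$$
In the second case, the cost is within a factor $n^\epsilon$ of the number of entries of the product.

**Corollary 3.2.** For a fast family and an arbitrary measure $\mu$, the Cholesky factor costs $\tilde O(N^2)$ if $d\le4$, and $O(N^{2+\epsilon})$ if $d=5$.

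*Proof.* For $b=n$, the bound (2.5) is $\tilde O(N^2+N^2n^{(d-1)(\omega-2)-1})$. Take $\omega=3$ for $d=2$, and $\omega=5/2$ for $d=3$, which is admissible by [7]. By Theorem 3.1, we may take $\omega=7/3$ for $d=4$, and $\omega$ arbitrarily close to $9/4$ for $d=5$. ∎

In the banded case, it pays to stop doubling early and to produce most layers in a single step.

**Theorem 3.3.** Let $d=2$, let $\mathbf P$ be fast, and let $b=n^\tau$ with $0\le\tau\le1$. For every $\epsilon>0$, the Cholesky factor can be computed at the cost:
$$O\Big(bn^{3+\frac{(1-\tau)^2}{4(1+\tau)}+\epsilon}\Big).$$
If $\tau\ge\sqrt3-1=0.732\ldots$, it can be computed at the cost $O(bn^{3+\epsilon})$.

*Proof.* Choose $\omega$ close to $9/4$. By the first case of (3.1), the iteration of Step 3 with $t=n^\sigma$ costs $O(n^{3+\psi(\sigma)+\epsilon})$, where:
$$\psi(\sigma)=\sigma+\frac{(1-\sigma)^2}{4(1+\sigma)}.$$
The bound is uniform in $\sigma$, because each product can be padded to one of finitely many shapes, depending only on $\epsilon$. We have $\psi(0)=1/4$ and $\psi'\ge1/4$ on $[0,1]$. The bound for $\sigma=\tau$ therefore dominates all iterations and all other steps. This proves the first claim.

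For the second, put $\sigma=1/\sqrt3$ and $t=\lceil n^\sigma\rceil$. Run the doubling only until $ct$ layers are known. By the proof of Theorem 2.8, this costs $O(n^{3+\sigma+(1-\sigma)/4+\epsilon})$. That is within the claimed bound, since $\sigma+(1-\sigma)/4<0.69<\tau$.

For large $n$ we have $ct<b+1\le2ct^2$, so Proposition 2.6 applies with $h=b+1$. The first term of (2.4) is $\tilde O(bn^{\omega+1-\sigma})=O(bn^3)$. The matrix products in the second term have dimensions of order:
$$n^{1+\sigma},\qquad n^{1-\sigma},\qquad bn^{1-2\sigma}.$$
The last is at least $n^\sigma$, because $3\sigma-1=\sqrt3-1$. Split it into blocks of $\lceil n^\sigma\rceil$ columns. Since $\sigma^2=1/3$:
$$\frac1{1-\sigma}=\frac1{1+\sigma}+\frac1\sigma,$$
and the second case of (3.1) applies to each block. The second term of (2.4) is thus $O(nt\cdot n^{1+\sigma}\cdot bn^{1-2\sigma}\cdot n^\epsilon)=O(bn^{3+\epsilon})$. Step 4 finishes in $\tilde O(bn^3)$ operations. ∎

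## 4. Arbitrary orthonormal families

The univariate algorithm of [10] accepts any family $\mathbf P$, described by its multiplication matrix. In that generality we have the following routine block form of the modified Chebyshev algorithm [9].

**Proposition 4.1.** For any $\mathbf P$, the Cholesky factor can be computed from $X_1,\dots,X_d$ and the modified moments in $O(bnm^\omega)$ operations.

*Proof.* We compute the block row $R_{k,:}$ through degree $2n-k$. The row $R_{0,:}$ is proportional to the modified moments.

We have $x_i\mathbf Q_k\equiv\mathbf P_{k+1}\Lambda_i$ modulo $\Pi_k$, where $\Lambda_i=(X_i)_{k+1,k}R_{kk}^{-1}$. These polynomials span $\Pi_{k+1}/\Pi_k$, so $\Lambda=(\Lambda_1\ \cdots\ \Lambda_d)$ has full row rank. The row:
$$\mathbf F=(x_1\mathbf Q_k\ \cdots\ x_d\mathbf Q_k)\Lambda^\top(\Lambda\Lambda^\top)^{-1},$$
equals $\mathbf P_{k+1}$ modulo $\Pi_k$ and is $\mu$-orthogonal to $\Pi_{k-2}$. Hence, for some $A$ and $B$:
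$$\int\mathbf F^\top\mathbf P\,{\rm d}\mu=AR_{k-1,:}+BR_{k,:}+R_{k+1,k+1}^\top R_{k+1,:}.$$
The left-hand side is computed from the rows $R_{k,:}X_i$. Its blocks of degrees $k-1$, $k$ and $k+1$ determine $A$, $B$ and $R_{k+1,k+1}$ in turn. The remaining $O(b)$ nonzero blocks then give $R_{k+1,:}$. ∎

For sparse $X_i$, a step consists of $O(1)$ products of shape $(m,m,bm)$, up to constant factors. With (3.1), this gives the last entry in the second row of Table 1.

For $b=1$, the exponent in Proposition 4.1 cannot be improved. The proof combines Strassen's truncation argument [18] with the following case of Schönhage's asymptotic sum inequality [17]: if $s\ge2$ and the direct sum of $r$ independent $s\times s$ matrix products has tensor rank at most $L$, then $rs^{\omega_*}\le L$.

**Theorem 4.2.** Let $\lambda$ be the product Chebyshev measure of the second kind on $[-1,1]^d$, and let $w=1+x_1$. Consider an algorithm that uses real constants, arithmetic, square roots and sign tests. Suppose that, for every orthonormal family $\mathbf P$ of $\lambda$, it computes the blocks $R_{kk}$, $k\le n$, from the entries of $X_1,\dots,X_d$ and $W$. Then it uses $\Omega(nm^{\omega_*})$ operations in the worst case.

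*Proof.* Let $\mathbf P^0$ be the product family. Its Gram matrix $I+X_1$ is a direct sum, over lines, of tridiagonal matrices with diagonal $1$ and off-diagonal $1/2$. Their successive pivots are $(j+2)/(2j+2)$. Thus, for $\mathbf P^0$, the matrix $D=R_{kk}^\top R_{kk}$ is diagonal, with entry $(\beta_1+2)/(2\beta_1+2)$ at the index $\beta$.

*A set of inputs.* For each odd $k\in[n/2,n]$, choose $2s$ pairs $(\beta,\beta+e_1-e_2)$ with $|\beta|=k$, $\beta_1$ even and $\beta_2\ge1$. These pairs are disjoint, and a common value $s=\Theta(m)$ is possible. List the first members of the pairs, then their partners, then all other indices. In this order $D=\operatorname{diag}(D_1,D_2,D_3)$, and both matrices $D_\pm=(D_1\pm D_2)/2$ are invertible.

For orthogonal matrices $U$ and $U'$ of order $2s$, chosen separately for each such $k$, put:
$$\mathbf P_k=\mathbf P_k^0V_k,\qquad V_k=\operatorname{diag}\left(\frac1{\sqrt2}\begin{pmatrix}U&U'\\U&-U'\end{pmatrix},\,I\right).$$
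In all other degrees, put $V_k=I$. The diagonal blocks of $X_i$ vanish, and no two consecutive degrees are rotated. Every entry of $X_i$, and of $W=I+X_1$, therefore depends on at most one of the matrices $U$ and $U'$.

Parametrize $U$ by an orthogonal matrix $O$ through the QR factorization $D_+^{-1/2}O=UT$, where $T$ has positive diagonal. Now $R_{kk}$ is the Cholesky factor of $V_k^\top DV_k$. Since $U^\top D_+U=T^{-\top}T^{-1}$, its leading block of order $2s$ is $T^{-1}$. The block to the right of it is the invertible matrix:
$$\Theta=T^\top U^\top D_-U'=O^\top D_+^{-1/2}D_-U'.$$

*Removing branches.* Suppose that the algorithm always stops within $L$ operations. The inputs are analytic functions of all the $O$ and $U'$. A real analytic function on a connected open set either vanishes identically or has constant nonzero sign on a smaller open set. Shrinking the parameter set at each step, we find an open set on which the algorithm follows one path and every computed value is analytic. Fix a point of this set.

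*Extracting matrix products.* At that point, take a singular value decomposition $\Theta=Y\Sigma Y'^\top$, where $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ has blocks of order $s$. For small $s\times s$ matrices $A$ and $B$, again chosen separately for each $k$, let:
$$K=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad K'=\begin{pmatrix}0&-B^\top\\B&0\end{pmatrix}.$$
Replace $O^\top$ by $Ye^KY^\top O^\top$ and $U'$ by $U'Y'e^{K'}Y'^\top$. Then $Y^\top\Theta Y'=e^K\Sigma e^{K'}$. The part of its Taylor series that is bilinear in $A$ and $B$ is $K\Sigma K'$, whose leading block is $A\Sigma_2B$.

For a computed value $v$, let $v_A$, $v_B$ and $v_{AB}$ be the parts of its Taylor series that are linear in the $A$'s, linear in the $B$'s, and bilinear. Every input has $v_{AB}=0$. For an operation $f(u,v)$, the chain rule gives:
$$f(u,v)_{AB}=f_uu_{AB}+f_vv_{AB}+u_A(f_{uu}u_B+f_{uv}v_B)+v_A(f_{uv}u_B+f_{vv}v_B),$$
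with derivatives taken at the fixed point. The square root of an identically zero value contributes nothing. The bilinear parts of all outputs thus lie in the span of $2L$ products of a linear form in the $A$'s with a linear form in the $B$'s.

Each $\Sigma_2$ is invertible, so the direct sum of $\Theta(n)$ independent $s\times s$ products has rank at most $2L$. Schönhage's inequality gives $L=\Omega(ns^{\omega_*})$. ∎

**Corollary 4.3.** Algorithms of cost $O(bn^{2d-1+\epsilon})$, valid for all families $\mathbf P$ and all $1\le b\le n$, exist for every $\epsilon>0$ if and only if $\omega_*=2$.

*Proof.* Proposition 4.1 gives one direction, and Theorem 4.2 gives the other. ∎

A proof that the dual exponent of matrix multiplication is at most $1/2$ has been announced; see the account in [22]. It would imply $\omega_*>2$, and hence a negative answer to the question of [10] for arbitrary families. None of our results depends on it.

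## 5. Conclusions & open problems

For the standard families in at most five variables, the connection coefficients to any other measure cost $O(n^\epsilon)$ operations each. In two variables the overhead is polylogarithmic even with schoolbook matrix products. Banded bivariate factors also cost $O(n^\epsilon)$ per entry once $b\ge n^{\sqrt3-1}$.

Two matters remain open. First, for a fixed classical family and smaller $b$, our bound exceeds the output size by a factor of up to $n^{1/4+\epsilon}$. Theorem 4.2 does not close this gap, because it treats the family as part of the input. Second, the algorithm passes through monomial coefficients, and we make no claim of numerical stability. Can the shifts in Lemma 2.3 be replaced by Chebyshev multipliers to give a method that is accurate in floating-point arithmetic?

## References

1. A. Amanov, M. van den Berg and J. Zuiddam, *Multiplying matrices via polynomials: exposition and barriers*, arXiv:2610.30054.
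2. R. R. Bitmead and B. D. O. Anderson, *Asymptotically fast solution of Toeplitz and related systems of linear equations*, Linear Algebra Appl. 34 (1980), 103–116.
3. A. Bostan, C.-P. Jeannerod, C. Mouilleron and É. Schost, *On matrices with displacement structure: generalized operators and faster algorithms*, arXiv:1703.03734.
4. A. Bostan, B. Salvy and É. Schost, *Fast conversion algorithms for orthogonal polynomials*, Linear Algebra Appl. 432 (2010), 249–258.
5. R. P. Brent, F. G. Gustavson and D. Y. Y. Yun, *Fast solution of Toeplitz systems of equations and computation of Padé approximants*, J. Algorithms 1 (1980), 259–295.
6. P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.
7. D. Coppersmith and S. Winograd, *Matrix multiplication via arithmetic progressions*, J. Symbolic Comput. 9 (1990), 251–280.
8. C. F. Dunkl and Y. Xu, *Orthogonal Polynomials of Several Variables*, 2nd ed., Cambridge University Press, 2014.
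9. W. Gautschi, *Orthogonal Polynomials: Computation and Approximation*, Oxford University Press, 2004.
10. K. Gumerov, S. Rigg and R. M. Slevinsky, *Fast measure modification of orthogonal polynomials via matrices with displacement structure*, arXiv:2412.17663.
11. T. S. Gutleb, S. Olver and R. M. Slevinsky, *Polynomial and rational measure modifications of orthogonal polynomials via infinite-dimensional banded matrix factorizations*, Found. Comput. Math. (2024).
12. J. van der Hoeven and R. Larrieu, *Fast reduction of bivariate polynomials with respect to sufficiently regular Gröbner bases*, Proc. ISSAC 2018, 199–206.
13. T. Kailath and A. H. Sayed, *Displacement structure: theory and applications*, SIAM Rev. 37 (1995), 297–386.
14. S. Khichane and V. Neiger, *Matrices with displacement structure: a deterministic approach for linear systems and nullspace bases*, arXiv:2603.02425.
15. B. Mourrain, *Fast algorithm for border bases of Artinian Gorenstein algebras*, arXiv:1705.01328.
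16. OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, October 2026, github.com/openai/math.
17. A. Schönhage, *Partial and total matrix multiplication*, SIAM J. Comput. 10 (1981), 434–455.
18. V. Strassen, *Vermeidung von Divisionen*, J. Reine Angew. Math. 264 (1973), 184–202.
19. V. Strassen, *The asymptotic spectrum of tensors*, J. Reine Angew. Math. 384 (1988), 102–152.
20. P. Uznański, *Rectangular matrix multiplication from polynomial products*, arXiv:2610.10494.
21. M. Wax and T. Kailath, *Efficient inversion of Toeplitz-block Toeplitz matrix*, IEEE Trans. Acoust. Speech Signal Process. 31 (1983), 1218–1221.
22. *Optimal bilinear complexity for thin rectangular matrix multiplication*, arXiv:2612.07975.

## Appendix A. Rectangular matrix multiplication

We derive Theorem 3.1. The separation lemma and the two degenerations of polynomial multiplication belong to the method of [16]; see also the exposition [1]. The passage to a constraint on angles is due to [20]. Notation in this appendix is local.

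Tensors are complex trilinear forms in three groups of variables $X$, $Y$, $Z$. A *character* is a nonnegative function $\phi$ on tensors that is additive under direct sums, multiplicative under tensor products, monotone under restriction and degeneration, and equal to $1$ on $xyz$. Strassen's theorem [19] states that $\lim_k\operatorname{rank}(T^{\otimes k})^{1/k}=\max_\phi\phi(T)$.

Fix $\phi$. Its value on $I_M=x\sum_{i=1}^My_iz_i$ is monotone and multiplicative in $M$, so it equals $M^{p_X}$ for some $p_X\in[0,1]$. Define $p_Y$ and $p_Z$ likewise. In Lemmas A.1 and A.2, all three exponents are assumed positive.

**Lemma A.1.** If $T=\sum_{h=1}^MT_h$, where no two summands share a $Y$-variable or a $Z$-variable, then $\phi(T)^{1/p_X}\ge\sum_h\phi(T_h)^{1/p_X}$.

*Proof.* By the discrete Fourier transform, the direct sum of $5M$ copies of $T$ is isomorphic to:
$$\sum_{i+j+l\equiv0\ ({\rm mod}\ 5M)}T(x^{(i)},y^{(j)},z^{(l)}).$$
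For $1\le g,u,v\le M$, keep $x^{(2g)}$, and keep the variables of $T_h$ in $y^{(u-2h)}$ and $z^{(-v)}$. Set all other variables to zero. The congruence becomes the equation $u-v+2(g-h)=0$.

Give these variables the weights $g^2$, $hu-h^2$ and $-hv$, respectively. Each term then has weight $(g-h)^2$. The tensor thus degenerates to its terms with $g=h$ and $u=v$, which form $\bigoplus_hT_h\otimes I_M$. Hence:
$$5M\phi(T)\ge M^{p_X}\sum_h\phi(T_h).$$
Apply this to the restriction of $T^{\otimes k}$ formed by the products in which each $T_h$ occurs a prescribed number of times. It shows that $(5\phi(T)^k)^{1/p_X}$ bounds each term in the multinomial expansion of $(\sum_h\phi(T_h)^{1/p_X})^k$. The number of terms is polynomial in $k$, so the claim follows as $k\to\infty$. ∎

Let $F_{XY}(a,b)=\phi(\sum_{0\le i<a,\,0\le j<b}x_iy_jz_{i+j})$, and define $F$ likewise for the other ordered pairs of groups. Then $F_{XY}(a,b)=F_{YX}(b,a)$. By evaluation and interpolation, $1\le F_{XY}(a,b)\le a+b-1$ for $a,b\ge1$.

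**Lemma A.2.** For each $a\ge1$ there are nonnegative numbers $\vartheta_{XY}(a)$ and $\vartheta_{XZ}(a)$, with sum $1$, such that for all $b\ge1$:
$$\log\frac{F_{XY}(a,b+1)}{F_{XY}(a,b)}\ge\frac{p_X}{b+1+a\vartheta_{XY}(a)},$$
and likewise with $Z$ in place of $Y$. The same holds after permuting the groups.

*Proof.* Put $f(b)=F_{XY}(a,b)^{1/p_X}$ and $\tilde f(b)=F_{XZ}(a,b)^{1/p_X}$. Both are nondecreasing and vanish at $0$.

Tensoring polynomial multiplication with $I_2$ gives the map $(x,(y,y'))\mapsto(xy,xy')$ on polynomials in a variable $\zeta$. It commutes with $(y,y')\mapsto y+\zeta y'$. On the kernels and on the quotients, it induces polynomial multiplication with parameters $(a,b-1)$ and $(a,b+1)$. In adapted bases it is block triangular, and a scaling removes the off-diagonal block. Lemma A.1 gives $2f(b)\ge f(b-1)+f(b+1)$. So $f$ is concave, and so is $\tilde f$.

Next take the parameters $(a,2b+b'+a-1)$. Cut the $Y$-indices into intervals of lengths $b$, $b'+a-1$, $b$, and the $Z$-indices into intervals of lengths $b+a-1$, $b'$, $b+a-1$. Only the middle $Y$-interval is joined to a $Z$-interval other than its own. Scale the middle $Y$-variables by $\varepsilon$ and the middle $Z$-variables by $1/\varepsilon$, and let $\varepsilon\to0$. Three polynomial products remain, the middle one with $Y$ and $Z$ exchanged. Lemma A.1 gives:
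$$f(2b+b'+a-1)\ge2f(b)+\tilde f(b'),\tag{A.1}$$
and the same holds with $f$ and $\tilde f$ exchanged.

Letting $b'\to\infty$ shows that $f$ and $\tilde f$ have the same limiting slope $g$. The functions $e(b)=f(b)-gb$ and $\tilde e(b)=\tilde f(b)-gb$ are nonnegative, nondecreasing and $o(b)$. Adding the two forms of (A.1) with $b'=b$ shows that $E=e+\tilde e-g(a-1)$ satisfies $E(3b+a-1)\ge3E(b)$. A positive value of $E$ would force linear growth along a sequence, so $E\le0$. Since $f(1)\ge1$, this also shows that $g>0$.

We can now choose the two numbers, with sum $1$, so that $e\le ga\vartheta_{XY}(a)$ and $\tilde e\le ga\vartheta_{XZ}(a)$. Then:
$$f(b+1)-f(b)\ge g\ge\frac{f(b)}{b+a\vartheta_{XY}(a)},$$
and likewise for $\tilde f$. Finally, use $\log(1+1/u)\ge1/(u+1)$. ∎

**Lemma A.3.** Write $(p_X,p_Y,p_Z)=(\sin^2A,\sin^2B,\sin^2C)$ with $A,B,C\in[0,\pi/2]$. Then $A+B+C\le\pi$.

*Proof.* This is clear if an exponent vanishes. Otherwise, choose a sequence $K\to\infty$ along which all six means $\frac1{\log K}\int_1^K\vartheta(\lceil u\rceil)\frac{{\rm d}u}u$ converge, and call the limits $\bar\vartheta$. Consider the continuous, piecewise bilinear function:
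$$\Phi(u,v)=\int_0^1\!\!\int_0^1\log F_{XY}(\lceil u+s\rceil,\lceil v+s'\rceil)\,{\rm d}s\,{\rm d}s'.$$
Its partial derivatives are averages of the differences bounded in Lemma A.2. Fix $r>0$, and integrate them along $v=ru$. A fixed dilation or bounded shift in the argument of a bounded function changes its integral against ${\rm d}u/u$ by $O(1)$. We obtain:
$$\log K+O(1)\ge\Phi(K,rK)\ge\int_1^K\left(\frac{p_Xr}{r+\vartheta_{XY}(\lceil u\rceil)}+\frac{p_Y}{1+r\vartheta_{YX}(\lceil u\rceil)}\right)\frac{{\rm d}u}u-O(1).$$
Jensen's inequality now gives:
$$\frac{p_Xr}{r+\bar\vartheta_{XY}}+\frac{p_Y}{1+r\bar\vartheta_{YX}}\le1.$$
Put $\kappa_Z=(\bar\vartheta_{XY}\bar\vartheta_{YX})^{1/2}$. Clearing denominators and dividing by $r$:
$$r\bar\vartheta_{YX}\cos^2A+r^{-1}\bar\vartheta_{XY}\cos^2B+\kappa_Z^2+1-p_X-p_Y\ge0.$$
The infimum over $r$ gives $(\kappa_Z+\cos A\cos B)^2\ge\sin^2A\sin^2B$, so $\kappa_Z\ge-\cos(A+B)$. Define $\kappa_X$ and $\kappa_Y$ symmetrically. Expanding the product:
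$$(\bar\vartheta_{XY}+\bar\vartheta_{XZ})(\bar\vartheta_{YZ}+\bar\vartheta_{YX})(\bar\vartheta_{ZX}+\bar\vartheta_{ZY})=1,$$
and applying the arithmetic–geometric mean inequality to its two cyclic terms, we find:
$$\kappa_X^2+\kappa_Y^2+\kappa_Z^2+2\kappa_X\kappa_Y\kappa_Z\le1.$$
If $A+B+C>\pi$, scale the angles down to $A',B',C'$ with sum $\pi$. Then $\kappa_Z>\cos C'>0$, and likewise for the other two. This contradicts the identity $\cos^2A'+\cos^2B'+\cos^2C'+2\cos A'\cos B'\cos C'=1$. ∎

*Proof of Theorem 3.1.* By continuity and homogeneity, we may assume that the $a_i$ are positive integers. The matrix product with dimensions $2^{a_1},2^{a_2},2^{a_3}$ is the tensor product of the three orientations of $I_M$. After labelling the groups, a character takes the value $2^{a_1p_X+a_2p_Y+a_3p_Z}$ on it.

Increase the angles of Lemma A.3, within $[0,\pi/2]$, until their sum is $\pi$. Choose planar unit vectors $v_1,v_2,v_3$ with $v_2\cdot v_3=\cos2A$, $v_3\cdot v_1=\cos2B$ and $v_1\cdot v_2=\cos2C$. Then:
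$$0\le\Big|\sum_i\frac{v_i}{a_i}\Big|^2=\Big(\sum_i\frac1{a_i}\Big)^2-\frac{4(a_1\sin^2A+a_2\sin^2B+a_3\sin^2C)}{a_1a_2a_3}.$$
Every character is therefore at most $2^\rho$ on this tensor. By Strassen's theorem, some fixed $k$th tensor power has rank $L\le2^{k(\rho+\epsilon/2)}$. The rank $L$ is at least the number of entries of each of the three matrices, so $j$ levels of block recursion cost $O(jL^j)$. Take $j=\lceil(\log_2n)/k\rceil$. Complex arithmetic is simulated over the reals at a constant factor. ∎
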